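# Synthetic Controls Outside the Convex Hull: Sharp Worst-Case Balance under Staggered Adoption

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for the synthetic control method (SCM) usually presuppose that treated units lie in or near the convex hull of their donors. We show that, in bounded factor models with not-yet-treated donors, dispersion of the adoption dates can replace this condition. For arbitrary bounded loadings in $F\ge2$ dimensions and every adoption schedule, we determine the worst-case trade-off between pooled imbalance and mean unit-level imbalance, up to absolute constants. With $G$ equal cohorts spaced further apart than the horizon of interest, it is
$$q^{\rm pool}\,(q^{\rm sep})^{(F-1)/2}\asymp 1/G .$$
In a linear factor model with a full-rank baseline period, independent sub-Gaussian noise, and timing unrelated to the noise, a partially pooled estimator then has error of order $G^{-1}+s^{(F-1)/(F+1)}G^{-2/(F+1)}$ plus a noise term. Here $s\in[0,1]$ measures how much the factors vary across adoption dates. No convex weights have smaller worst-case bias, up to a constant. Neither does any other estimator if outcomes may meet floors or ceilings beyond the donors' range. For suitable $s$, both no pooling and full pooling are worse by a power of $G$. We also prove consistency of ordinary SCM without a convex hull condition. That result allows smooth nonlinear factors, and requires dispersed adoption, a growing never-treated group, and long pre-periods that span the target period.

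## 1 Introduction

Early adopters of a policy are often unlike the jurisdictions that follow them. This is a problem for the synthetic control method (SCM; Abadie, Diamond and Hainmueller, 2010), which compares each treated unit with a convex combination of untreated units. If the treated unit is outside the convex hull of its donors, no such combination reproduces it.

Ben-Michael, Feller and Rothstein (2022), henceforth BFR, address this problem under staggered adoption. They bound the error for the average effect by two quantities: the imbalance of the average treated unit, $q^{\rm pool}$, and the imbalance of the individual treated units, $q^{\rm sep}$. Their *partially pooled SCM* minimizes a combination of the two, moving along what they call the *balance possibility frontier*. Their bounds take the achieved imbalances as inputs. They do not say how small these can be made, whether the error tends to zero, or how much partial pooling can gain.

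In this paper we answer these questions in the worst case over bounded factor loadings. We assume no relation between the loadings of early adopters, late adopters and never-treated units. The central observation is that a unit that is hard to match is itself a donor for all sufficiently earlier adopters. Each poor fit therefore enlarges the convex hull available to those units, and bounded loadings leave limited room for this to happen.

Our first result, Theorem 1, gives the worst-case frontier for every adoption schedule, every horizon and every number of factors $F\ge2$. It measures $q^{\rm sep}$ as a mean of norms. The answer depends on the schedule only through two norms of the vector of cohort shares. It is attained by weights that give each donor a total weight of at most two, provided there are at least half as many never-treated units as treated ones.

We then turn to estimation in a linear factor model with a common pre-treatment window and independent noise that does not affect timing. A version of partially pooled SCM attains the resulting bias bound (Theorem 2). Its rate is minimax among convex weights when the number and size of the factors are bounded and the window and the never-treated group are large enough. Under the same conditions it is minimax among all estimators if linearity is trusted only within the range of the untreated units (Theorem 3). For some levels of factor variation, both extreme choices of the pooling parameter lose a power of the number of cohorts (Proposition 1). Given bounds on the noise scale and factor size, the level of variation need not be known (Proposition 2). Finally, Theorem 4 covers ordinary SCM fitted to raw lagged outcomes, under smoothness of the factor model and a spanning condition on the lags.

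**Related work.** The classical analysis of SCM assumes exact pre-treatment fit (Abadie et al., 2010). Ferman (2021) assumes that diffuse convex weights asymptotically recover the treated unit's loadings. Ferman and Pinto (2021) and Spruk (2026) study bias under imperfect balance, and Ben-Michael, Feller and Rothstein (2021) correct it by extrapolating. Eslami (2026) combines partial pooling with horizon-specific donor pools.

Other work on staggered factor models drops non-negativity and imposes a spanning or conditioning assumption on the comparison units' loadings. See Callaway and Tsyawo (2023), Arkhangelsky and Samkov (2024), Yan and Wainwright (2024), and Bordino, Berrett and Klopp (2026). Those assumptions allow estimation of cohort-level or unit-level effects. We keep the weights non-negative, make no such assumption, and target only the average effect.

Our geometric arguments have several precedents. Artstein, Milman, Szarek and Tomczak-Jaegermann (2004) introduced the convexified packing number, which counts points that are each far from the hull of their predecessors. Measuring a convex set through distances from outside points goes back to Dudley (1974) and Bronshteyn and Ivanov (1975). The exponent $2/(F+1)$ also governs convex hull peeling (Dalal, 2004), and we do not claim it as new geometry. Our contribution is the two-objective trade-off, its sharp dependence on the schedule, its attainment under limited donor reuse, and the statistical consequences. Charging each large error to a bounded potential is familiar from sequential learning (see, e.g., Russo and Van Roy, 2013). Chen (2023) applies online learning to SCM along the time dimension, with a fixed donor pool.

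**Motivating example: Adoption in order of a trait.** Suppose that $J$ units adopt, one per period, in decreasing order of a trait in $[0,1]$, and that the never-treated units have the lowest values. Every treated unit is then outside the convex hull of its donors. Yet if each is compared with the next adopter, and the last with a never-treated unit, the gaps sum to at most one. The average imbalance is at most $1/J$. With several traits this argument fails, because each adopter can be extreme in a different direction. Theorem 1 determines what replaces it.

**Paper roadmap.** Section 2 sets up the problem. Section 3 gives the worst-case frontier. Section 4 develops the estimator, the lower bounds, and the choice of pooling parameter. Section 5 treats ordinary SCM and nonlinear factor models. Section 6 discusses limitations. The appendix contains all proofs.

## 2 Preliminaries

### 2.1 Setup and notation

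We observe outcomes $Y_{it}$ for units $i=1,\dots,N$. Unit $i$ adopts treatment at time $T_i$ and remains treated. Units $j=1,\dots,J$ have $T_1\le\dots\le T_J<\infty$. The other $N_0\ge1$ units have $T_i=\infty$. The untreated potential outcome is $Y_{it}(\infty)$.

We write $\|\cdot\|$ for the Euclidean norm, $e_1$ for the first coordinate vector, and $(a)_+=\max(a,0)$. The letter $C$ denotes an absolute constant that may change between appearances. In particular, $C$ never depends on the number of factors $F$. Throughout, $F\ge2$ and
$$p=\frac{F+1}{2},\qquad r=\frac{F+1}{F-1},\qquad\text{so that}\quad \frac1p+\frac1r=1 .$$

### 2.2 Estimand and adoption schedule

Fix an event time $k\ge0$, let $t_j=T_j+k$, and suppose the panel extends through $t_J$. The estimand is
$$\mathrm{ATT}_k=\frac1J\sum_{j=1}^J\big\{Y_{jt_j}-Y_{jt_j}(\infty)\big\}.$$
The donors for unit $j$ are $\mathcal D_j=\{i:T_i>t_j\}$.

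Group the treated units into *blocks*
$$\mathcal B_b=\{j:(b-1)(k+1)<T_j\le b(k+1)\},$$
with shares $w_b=|\mathcal B_b|/J$. For $j\in\mathcal B_b$, the set $\mathcal D_j$ contains the never-treated units and every block from $b+2$ on. It contains no unit from blocks $1,\dots,b$.

Our rates are expressed through
$$\Psi(s)=\|w\|_\infty+s^{1/r}\|w\|_r,\qquad 0\le s\le1 .$$
We call a schedule *$G$-regular* if it has $G$ cohorts of equal size whose adoption dates are more than $k$ periods apart. In that case
$$\Psi(s)=G^{-1}+s^{\frac{F-1}{F+1}}\,G^{-\frac{2}{F+1}} .$$
In general, $\|w\|_r^{-p}$ is an effective number of blocks, and $\|w\|_\infty\le\|w\|_r\le\|w\|_\infty^{1/p}$.

### 2.3 Restrictions on the data generating process

**Assumption 1 (No anticipation; noise).** $Y_{it}=Y_{it}(\infty)$ for $t<T_i$. Adoption dates, loadings, factors and time effects are fixed. The noise terms $\varepsilon_{it}$ are independent, mean zero, and sub-Gaussian with scale at most $\sigma$.

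Timing may thus depend on the loadings and factors in any way, but not on the noise. Treated outcomes are unrestricted.

**Assumption 2 (Linear factor model).** $Y_{it}(\infty)=\beta_t+\phi_i\cdot\mu_t+\varepsilon_{it}$ with $\phi_i,\mu_t\in\mathbb R^F$, where:

(a) over a baseline window of length $L$, with $F\le L<T_1$, we have $L^{-1}\sum_{t=1}^L\mu_t\mu_t'=I_F$;

(b) $\|\phi_i\|\le R$ for all $i$;

(c) there is a vector $\bar\mu$ with $\|\bar\mu\|\le M$ and $\|\mu_{t_j}-\bar\mu\|\le sM$ for all $j$.

We denote this class of models by $\mathcal M(s)$, for given $R,M>0$. If the baseline factors have full rank, (a) is a choice of basis. A unit fixed effect counts as one factor. With $s=1$, condition (c) allows any target-date factors of norm at most $M$.

A common argument for convex weights is that a model should not be trusted outside the range of the data. The next assumption expresses this.

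**Assumption 3 (Linearity within the untreated range).** Conditions (a)–(c) hold, and
$$Y_{it}(\infty)=\beta_t+\Lambda_t(\phi_i\cdot\mu_t)+\varepsilon_{it}.$$
Here $\Lambda_t$ is an unknown 1-Lipschitz function that equals the identity on $I_t$, the smallest interval containing $\{\phi_i\cdot\mu_t:T_i>t\}$.

We denote this larger class by $\mathcal M^+(s)$. It allows, for example, a floor or ceiling that binds for no untreated unit.

### 2.4 Weights and measures of balance

Let $\Delta^{\rm scm}$ be the set of $N\times J$ matrices $\Gamma=(\gamma_{ij})$ whose $j$th column $\gamma_j$ is a probability vector supported on $\mathcal D_j$. Each such matrix gives an estimator
$$\widehat{\mathrm{ATT}}_k(\Gamma)=\frac1J\sum_{j=1}^J\Big(Y_{jt_j}-\sum_i\gamma_{ij}Y_{it_j}\Big).\tag{1}$$
We also use the weights with limited donor reuse,
$$\Delta^{\rm cap}=\Big\{\Gamma\in\Delta^{\rm scm}:\ \sum_j\gamma_{ij}\le\kappa\ \text{ for all } i\Big\},\qquad \kappa=\max\{2,\,J/N_0\}.$$
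This set is non-empty, since it contains the uniform weights on the never-treated units.

For vectors $x=(x_1,\dots,x_N)$, let $\delta_j(\Gamma;x)=x_j-\sum_i\gamma_{ij}x_i$ and define
$$q^{\rm pool}=\Big\|\frac1J\sum_j\delta_j\Big\|,\qquad q^{\rm sep}=\frac1J\sum_j\|\delta_j\|,\qquad q_s=q^{\rm pool}+s\,q^{\rm sep}.$$
These are BFR's measures for time-invariant covariates, except that our $q^{\rm sep}$ is a mean and theirs is a root mean square. Their decomposition of the bias, applied under Assumption 2(c), gives
$$\Big|\frac1J\sum_j\mu_{t_j}\cdot\delta_j(\Gamma;\phi)\Big|\le M\,q_s(\Gamma;\phi).\tag{2}$$

## 3 The worst-case balance possibility frontier

Our main result is deterministic. It applies equally to latent loadings and to observed time-invariant covariates.

**Theorem 1.** *For every adoption schedule with $N_0\ge1$, every $k\ge0$, $F\ge2$ and $s\in[0,1]$,*
$$\frac14\Psi(s)\ \le\ \sup_x\min_{\Gamma\in\Delta^{\rm scm}}q_s(\Gamma;x)\ \le\ \sup_x\min_{\Gamma\in\Delta^{\rm cap}}q_s(\Gamma;x)\ \le\ C\,\Psi(s),$$
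*where the suprema are over all $x_1,\dots,x_N$ in the unit ball of $\mathbb R^F$.*

The term $\|w\|_\infty$ is the cost of one block being unlike all later units. The term $s^{1/r}\|w\|_r$ is the cost of many blocks each being slightly extreme, in different directions. Limiting donor reuse changes the worst case by only a constant factor.

Varying $s$ traces out the frontier.

**Corollary 1.** *For $\|w\|_r\le\eta\le1$, let*
$$Q(\eta)=\max\big\{\|w\|_\infty,\ \|w\|_r^{\,p}\,\eta^{-(F-1)/2}\big\}.$$

(a) *For every configuration in the unit ball, some $\Gamma\in\Delta^{\rm cap}$ has both $q^{\rm sep}\le C\eta$ and $q^{\rm pool}\le CQ(\eta)$.*

(b) *For some configuration in the unit ball, depending on $\eta$, every $\Gamma\in\Delta^{\rm scm}$ has $q^{\rm sep}\ge\eta/8$ or $q^{\rm pool}\ge Q(\eta)/8$.*

For a $G$-regular schedule the worst-case frontier is therefore the curve $q^{\rm pool}(q^{\rm sep})^{(F-1)/2}=1/G$, up to an absolute constant on each axis. At one end, both imbalances are of order $G^{-2/(F+1)}$. At the other, $q^{\rm pool}$ is of order $1/G$ in every dimension and $q^{\rm sep}$ is of order one.

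Two consequences follow. First, when $G$ is large, excellent pooled balance on bounded time-invariant characteristics is available under any selection rule. Achieving it is no evidence that individual units are comparable. Second, the worst-case unit-level imbalance of the best weights tends to zero exactly when $F=o(\log G)$.

## 4 Partially pooled SCM without overlap

The loadings must be estimated, and we have not assumed that their covariance matrix is well conditioned. Limited reuse resolves this difficulty. When no donor carries much total weight, it is enough to estimate the loadings well on average.

The estimator has three steps.

1. Partition the units into $n$ groups, each with a common adoption date, and let $\Pi$ be the $N\times N$ matrix that averages within groups. Singletons give $n=N$. Whole cohorts, as in BFR's Appendix A.2, give the smallest $n$.
2. Let $Y^{\rm base}$ be the $N\times L$ matrix of baseline outcomes. Let $\hat X$, with rows $\hat X_i$, be the singular value decomposition of $\Pi Y^{\rm base}/\sqrt L$ truncated to rank $F+1$. This de-noising follows Amjad, Shah and Shen (2018).
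3. For $h\ge0$ and $\nu=1/(1+h)$, choose
$$\hat\Gamma_h\in\arg\min_{\Gamma\in\Delta^{\rm cap}}\ \nu\,q^{\rm pool}(\Gamma;\hat X)+(1-\nu)\,q^{\rm sep}(\Gamma;\hat X).\tag{3}$$

Problem (3) is a second-order cone program. Ties are broken using baseline data only. The estimate is $\hat\tau_h=\widehat{\mathrm{ATT}}_k(\Pi\hat\Gamma_h)$, and the weights $\Pi\hat\Gamma_h$ again lie in $\Delta^{\rm cap}$.

**Theorem 2.** *Let $s\in[0,1]$. Under Assumption 1, for every model in $\mathcal M^+(s)$, and hence in $\mathcal M(s)$,*
$$\mathbb E\,|\hat\tau_s-\mathrm{ATT}_k|\ \le\ \underbrace{C\,MR\,\Psi(s)}_{\text{lack of overlap}}\ +\ \underbrace{C\,\mathcal E}_{\text{noise}},\qquad \mathcal E=\sigma\sqrt{\frac\kappa J}\,\Big\{1+M\sqrt{F\,(1+n/L)}\Big\}.$$

**Theorem 3.** *Fix any schedule and any $s\in[0,1]$. Under Assumption 1, the worst-case mean absolute error is at least*
$$\max\Big\{\frac{MR\,\Psi(s)}{8},\ \sigma\sqrt{\frac{2}{\pi J}}\Big\}$$
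*in each of the following cases:*

(a) *over $\mathcal M(s)$, for any estimator of the form (1), even if its weights use the true loadings and factors;*

(b) *over $\mathcal M^+(s)$, for any estimator at all.*

When $F$, $M$, $J/N_0$ and $n/L$ are bounded, the two theorems match, and the minimax rate in both cases is
$$MR\,\Psi(s)+\sigma/\sqrt J .$$
With cohorts as groups, the condition on $n/L$ asks that the baseline length be at least proportional to the number of adoption dates. It places no limit on the number of units.

As an example, take a $J$-regular schedule with $s=1$ and fixed positive $M,R,\sigma$. Under the conditions above, convex weights can achieve root-$J$ error uniformly if and only if $F\le3$.

Part (a) says nothing about estimators that add an intercept or a regression correction. Part (b) shows that any improvement they make in the worst-case rate relies on linearity beyond the range of the untreated units.

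### 4.1 Special cases: Separate SCM ($\nu=0$) and pooled SCM ($\nu=1$)

Neither extreme of problem (3) attains the optimal rate in general.

**Proposition 1.** *Take a $G$-regular schedule with $G$ even and $N_0\ge J$. Let $R=M=1$, $\sigma=0$, and use singleton groups.*

(a) *There is a model in $\mathcal M(0)$ in which every solution of (3) with $\nu=0$ has error at least $G^{-2/(F+1)}/32$.*

(b) *For each $s\in[0,1]$, there is a model in $\mathcal M(s)$ in which every solution with $\nu=1$ has error at least $s$.*

*Both statements also hold if $\Delta^{\rm cap}$ is replaced by $\Delta^{\rm scm}$.*

In the worst case, separate weights gain nothing from stable factors, and pooled weights gain nothing from additional cohorts beyond $1/s$. At $s=G^{-2/(F+1)}$, both extremes have worst-case error at least of order $G^{-2/(F+1)}$. Partial pooling achieves $G^{-4F/(F+1)^2}$. With three factors, these rates are $G^{-1/2}$ and $G^{-3/4}$.

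### 4.2 Choice of $\nu$

Theorem 2 uses $\nu=1/(1+s)$, but $s$ is rarely known. We avoid specifying it by comparing estimates along the frontier, in the manner of Lepski (1991) and Goldenshluger and Nemirovski (1997).

Let $\mathcal H=\{2^{-l}:l=0,1,\dots,\lceil\log_2J\rceil\}$. For $\alpha\in(0,1)$, set $z_\alpha=C_0\,\mathcal E\sqrt{\log(4|\mathcal H|/\alpha)}$, where $C_0$ is a sufficiently large absolute constant. For $s'\in[0,1]$, define the interval
$$\mathcal I(s')=\big\{\tau:\ |\tau-\hat\tau_h|\le M\,q_{s'}(\hat\Gamma_h;\hat X)+z_\alpha\ \text{ for all }h\in\mathcal H\big\}.$$
Let $\hat s$ be the smallest $s'$ for which this interval is non-empty, and let $\hat\tau$ be the midpoint of $\mathcal I(\hat s)$. If there is no such $s'$, set $\hat\tau=\hat\tau_1$. The procedure uses $F$, $M$ and $\sigma$, but not $R$ or $s$.

**Proposition 2.** *Under Assumption 1, for every $s\in[0,1]$ and every model in $\mathcal M(s)$, with probability at least $1-\alpha$,*
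$$\mathrm{ATT}_k\in\mathcal I(s)\qquad\text{and}\qquad|\hat\tau-\mathrm{ATT}_k|\le\operatorname{length}\mathcal I(s)\le C\,MR\,\Psi(s)+4z_\alpha .$$

For fixed $\alpha$, not knowing $s$ costs at most a factor of order $\sqrt{\log\log J}$ in the noise term. Using $\mathcal I(s')$ as a confidence interval still requires a valid bound $s'\ge s$.

## 5 Extension: Ordinary SCM and nonlinear factor models

Applied work often fits one synthetic control per treated unit to raw lagged outcomes, with no de-noising and no limit on reuse. For $L<T_1$, the weights $\hat\gamma_j$ minimize
$$Q_j(\gamma)=\frac1L\sum_{\ell=1}^L\Big(Y_{j,T_j-\ell}-\sum_i\gamma_iY_{i,T_j-\ell}\Big)^2\tag{4}$$
over probability vectors on $\mathcal D_j$, with ties broken using data from before $T_j$. This estimator also needs no convex hull condition, and the factor model need not be linear.

**Assumption 4 (Smooth factor model).** $Y_{it}(\infty)=f_t(\phi_i)+\varepsilon_{it}$, with $\phi_i$ in the unit ball of $\mathbb R^F$. On that ball, $\nabla f_t$ is bounded by $R$ and is $R$-Lipschitz. For each $j$ there is $\theta_j\in\mathbb R^L$ with $\|\theta_j\|\le M/\sqrt L$ such that $f_{t_j}-\sum_\ell\theta_{j\ell}f_{T_j-\ell}$ is constant.

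The last condition restricts time periods and says nothing about which units adopt first. In a linear model, let $\Omega_j$ be the $L\times F$ matrix of factors preceding $T_j$. The condition holds if $\Omega_j$ has full column rank and $\mu_{t_j}'(\Omega_j'\Omega_j/L)^{-1}\mu_{t_j}\le M^2$.

**Theorem 4.** *Under Assumptions 1 and 4 with $L\ge\log N$, the weights $\hat\Gamma$ that minimize (4) satisfy, for every integer $1\le m\le N_0$,*
$$\begin{aligned}\mathbb E\,\big|\widehat{\mathrm{ATT}}_k(\hat\Gamma)-\mathrm{ATT}_k\big|\le{}&\underbrace{CMR\,\|w\|_r}_{\text{lack of overlap}}+\underbrace{CM\Big\{R\Big(\frac mJ\Big)^{1/p}+\frac{\sigma}{\sqrt m}\Big\}}_{\text{spreading of weights}}\\&+\underbrace{CM\sqrt{\sigma(R+\sigma)}\,\Big(\frac{\log N}{L}\Big)^{1/4}}_{\text{over-fitting}}+\underbrace{2\sigma\|w\|_2}_{\text{noise}} .\end{aligned}$$
*In particular, fix $F$, $R>0$, $M\ge1$ and $\sigma$, and let $N_0\to\infty$ and $L/\log N\to\infty$. Then the estimator is uniformly consistent over these models if and only if $\|w\|_\infty\to0$.*

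The second term arises because noise in the lags rewards diffuse weights, as in Ferman and Pinto (2021). If $N_0\ge J^{4/(F+5)}$, the best choice of $m$ makes it of order $J^{-2/(F+5)}$. The exponents depend on the dimension of the latent traits, however large the rank of the matrix $(f_t(\phi_i))$.

## 6 Discussion

In the factor models studied here, the spread of adoption dates relative to the horizon determines the worst-case bias of convex weights. The relevant quantities, $\|w\|_\infty$ and $\|w\|_r$, can be computed before any outcomes are seen. Not-yet-treated donors are essential. If only never-treated donors are used, placing every treated unit at $e_1$ and every donor at $0$ gives imbalance one under any schedule.

The guarantees are informative only when there are many blocks. In BFR's study of teacher bargaining laws, the adoption dates fall into at most four blocks at $k=10$. By Theorem 3, accuracy at that horizon must come from the fit actually achieved or from further assumptions.

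Several questions remain. Our statistical results exclude timing that responds to past noise, so they do not cover BFR's autoregressive model. We have not analyzed their exact program, which pools squared imbalances of raw outcomes in event time. We also have not shown that the last three terms in Theorem 4 are sharp.

## Appendix A: Proofs

### A.1 The frontier

**Lemma A.1.** *Let $0<\rho\le1$. For $b=1,\dots,B$, let $|a_b|\le4$ and $0\le d_b\le4$, and let $y_b,\xi_b\in\mathbb R^{F-1}$ satisfy $\|y_b\|\le1$ and $\|\xi_b\|\le\rho$. Suppose that*
$$a_b-a_c+\xi_b\cdot(y_b-y_c)\ge d_b\qquad\text{whenever } b<c .$$
*Then $\sum_{b:\,d_b>4\rho}d_b\le20$ and $\sum_{b:\,d_b\le4\rho}d_b^{\,p}\le C^p\rho^{p-1}$.*

*Proof.* The hypothesis passes to subsequences, so we treat the two kinds of index separately.

If every $d_b>4\rho$, then $a_b-a_{b+1}\ge d_b-2\rho\ge d_b/2$. Summing gives $\sum_{b<B}d_b\le16$, and $d_B\le4$.

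If every $d_b\le4\rho$, define
$$g_b(z)=\min_{c\ge b}\{\rho\|z-y_c\|^2-a_c\}.$$
These functions increase with $b$, and $g_B-g_1\le24$ on the ball $\|z\|\le3$. Fix $b<B$ and take
$$z=y_b+\frac{\xi_b}{2\rho}+v,\qquad \|v\|^2\le \frac{d_b}{4\rho}\le1 .$$
Then $\|z\|\le3$. For $c>b$, writing $y=y_b-y_c$,
$$\begin{aligned}\{\rho\|z-y_c\|^2-a_c\}-\{\rho\|z-y_b\|^2-a_b\}&=a_b-a_c+\xi_b\cdot y+\rho\|y+v\|^2-\rho\|v\|^2\\&\ge d_b/2 .\end{aligned}$$
Thus $g_{b+1}-g_b\ge d_b/2$ on a ball of radius $\sqrt{d_b/(4\rho)}$. Integrating over $\|z\|\le3$ and summing,
$$\sum_{b<B}\frac{d_b}2\Big(\frac{d_b}{4\rho}\Big)^{(F-1)/2}\le24\cdot3^{F-1}.$$
Since $(F-1)/2=p-1$, this gives $\sum_{b<B}d_b^{\,p}\le48\,(36\rho)^{p-1}$. Finally, $d_B^{\,p}\le4^p\rho^{p-1}$. ∎

In the next lemma, $\psi_i$ will be the Lagrange multiplier for the limit on reusing unit $i$.

**Lemma A.2.** *Let $\|x_i\|\le1$, $\|\bar u\|\le1$ and $\|u_j-\bar u\|\le s\le1$, all in $\mathbb R^F$. Let $\psi\in[0,\infty)^N$ vanish at some never-treated unit, and set*
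$$d_j=\min_{i\in\mathcal D_j}\{u_j\cdot(x_j-x_i)+\psi_i\}-2\psi_j .$$
*Then $J^{-1}\sum_j(d_j)_+\le C\,\Psi(s)$.*

*Proof.* By continuity of $\Psi$ we may take $s>0$. Evaluating the minimum at a never-treated unit with $\psi_i=0$ gives $d_j+2\psi_j\le2\|u_j\|$. Hence
$$d_j>0\quad\Longrightarrow\quad d_j\le2\|u_j\|\ \text{ and }\ \psi_j\le\|u_j\| .\tag{A.1}$$

*Step 1: nearly parallel directions.* For a unit vector $e$, let $u^\perp$ be the component of $u$ orthogonal to $e$. For $\lambda>0$ and $0<\rho\le1$, let
$$\mathcal U(e,\lambda,\rho)=\{u:\ \lambda\le u\cdot e\le2\lambda,\ \ \|u^\perp\|\le\rho\lambda\}.$$
Let $D_b$ be the largest $(d_j)_+$ among $j\in\mathcal B_b$ with $u_j$ in this set, or zero if there is no such $j$. We claim that
$$D=D'+D'',\qquad\|D'\|_1\le C\lambda,\qquad\|D''\|_p\le C\lambda\rho^{1/r}.\tag{A.2}$$

Select a maximizing unit from each block with $D_b>0$, and consider even and odd blocks separately. Within one parity class, every later selected unit $i$ is a donor for every earlier selected unit $j$. Therefore
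$$u_j\cdot(x_j-x_i)+\psi_i-2\psi_j\ge d_j .\tag{A.3}$$
For the selected units, set
$$a_j=x_j\cdot e-\psi_j/\lambda,\qquad y_j=x_j^\perp,\qquad \xi_j=u_j^\perp/(u_j\cdot e).$$
Divide (A.3) by $u_j\cdot e\in[\lambda,2\lambda]$. Since $\psi_i/(u_j\cdot e)\le\psi_i/\lambda$ and $2\psi_j/(u_j\cdot e)\ge\psi_j/\lambda$, we obtain
$$a_j-a_i+\xi_j\cdot(y_j-y_i)\ge \frac{d_j}{2\lambda}.$$
We have $\|\xi_j\|\le\rho$ and $\|u_j\|\le3\lambda$. By (A.1), $|a_j|\le4$ and $d_j/(2\lambda)\le3$. Applying Lemma A.1 to each parity class proves (A.2), because $(p-1)/p=1/r$.

*Step 2: the case $\|\bar u\|\ge3s$.* Take $e=\bar u/\|\bar u\|$, $\lambda=\frac23\|\bar u\|$ and $\rho=s/\lambda\le\frac12$. Every $u_j$ lies in $\mathcal U(e,\lambda,\rho)$. By (A.2), Hölder's inequality and $\lambda\le1$,
$$\frac1J\sum_j(d_j)_+\le\sum_bw_bD_b\le C\lambda\|w\|_\infty+C\lambda^{1/p}s^{1/r}\|w\|_r\le C\,\Psi(s).$$

*Step 3: the case $\|\bar u\|<3s$.* Now $\|u_j\|\le4s$ for all $j$, and by (A.1) units with $u_j=0$ contribute nothing. Divide the other $u_j$ among the shells $\frac34\ell<\|u\|\le\ell$, where $\ell=4s(3/4)^l$ and $l=0,1,\dots$

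The unit sphere has a $\frac14$-net with at most $9^F$ points. If $u/\|u\|$ is within $\frac14$ of a unit vector $e$, then $u\cdot e\ge\frac{31}{32}\|u\|$ and $\|u^\perp\|\le\frac14\|u\|$. Each shell is therefore covered by at most $9^F$ sets $\mathcal U(e,\ell/2,1)$. For each of these sets, (A.2) gives $\|D\|_p\le C\ell$.

Adding $p$th powers, the vector of block maxima over the whole shell has $p$-norm at most $9^{F/p}C\ell\le81C\ell$. By Hölder's inequality, the shell contributes at most $C\ell\|w\|_r$. The sum over shells is at most $Cs\|w\|_r\le C\,\Psi(s)$. ∎

**Lemma A.3.** *For every $s\in[0,1]$ there are points $x_i$ in the unit ball of $\mathbb R^F$ and vectors $u_j$, constant within blocks, such that $\|u_j-e_1\|\le s$ and the numbers $\min_{i\in\mathcal D_j}u_j\cdot(x_j-x_i)$ are non-negative with mean at least $\Psi(s)/4$.*

*Proof.* We give two constructions, with means at least $\|w\|_\infty$ and $s^{1/r}\|w\|_r/3$. The larger of these is at least $\Psi(s)/4$.

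For the first, let $b^*$ be a largest block. Put $x_i=e_1$ in blocks $1,\dots,b^*$ and $x_i=0$ for all other units, and let $u_j=e_1$. All the minima are non-negative, and they equal one in block $b^*$.

For the second, assume $s>0$ and let $B$ be the last non-empty block. Set $d_b=s^{1/r}(w_b/\|w\|_r)^{r-1}$. Since $(r-1)p=r$,
$$0\le d_b\le1,\qquad\sum_bd_b^{\,p}=s^{p-1},\qquad\sum_bw_bd_b=s^{1/r}\|w\|_r .$$

We construct heights $H_b$ and points $y_b$ in the unit ball $\mathbb B$ of $\mathbb R^{F-1}$, working backward. The index $B+1$ stands for the never-treated units, with $H_{B+1}=0$ and $y_{B+1}=0$. Write
$$g_b(z)=\max_{c\ge b}\{H_c-s\|z-y_c\|^2\}.$$
Given $g_{b+1}$, let $y_b$ minimize it over $\mathbb B$, and set $H_b=g_{b+1}(y_b)+d_b$. Because $y_b$ is a minimizer,
$$0\le g_b(z)-g_{b+1}(z)\le(d_b-s\|z-y_b\|^2)_+\qquad\text{for }z\in\mathbb B .$$
The right side has average at most $d_b(d_b/s)^{(F-1)/2}=d_b^{\,p}s^{1-p}$ over $\mathbb B$, and these bounds sum to one. Also $-1\le g_{B+1}\le0$ on $\mathbb B$. So every $g_b$ is at least $-1$ on $\mathbb B$ and has average at most one. Its minimum lies in $[-1,1]$, and hence $-1\le H_b\le2$.

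Put $a_b=H_b-s\|y_b\|^2\in[-2,2]$. For $c>b$, the definition of $H_b$ gives
$$a_b-a_c+2s\,y_b\cdot(y_b-y_c)=H_b-H_c+s\|y_b-y_c\|^2\ge d_b .$$
Give the units with index $b$ the point $x=(a_b,2y_b)/3$, which has norm below one. For $b\le B$, give them the vector $u=(1,sy_b)$. All donors for block $b$ have indices $c>b$, so the minimum in that block is at least $d_b/3$. ∎

**Proof of Theorem 1.** Writing each norm as a maximum of linear functions,
$$q_s(\Gamma;x)=\max_{\|\bar u\|\le1,\ \|u_j-\bar u\|\le s}\ \frac1J\sum_j\sum_i\gamma_{ij}\,u_j\cdot(x_j-x_i).\tag{A.4}$$
The first inequality follows from Lemma A.3 with $\bar u=e_1$. The second holds because $\Delta^{\rm cap}\subseteq\Delta^{\rm scm}$.

For the third, the expression in (A.4) is bilinear and both feasible sets are compact and convex. By the minimax theorem, it is enough to bound its minimum over $\Delta^{\rm cap}$ for fixed $u_1,\dots,u_J$. By linear programming duality, $J$ times this minimum equals
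$$\max_{\psi\ge0}\Big[\sum_{j}\min_{i\in\mathcal D_j}\{u_j\cdot(x_j-x_i)+\psi_i\}-\kappa\sum_{i=1}^N\psi_i\Big].$$
Fix $\psi$. Let $\psi_*$ be its smallest value among never-treated units, and put $\psi_i'=(\psi_i-\psi_*)_+$. Then $\psi_i\le\psi_*+\psi_i'$. Since $\kappa\ge2$ and $\kappa N_0\ge J$,
$$\kappa\sum_{i=1}^N\psi_i\ge2\sum_{j\le J}\psi_j'+J\psi_* .$$
The bracket is therefore at most $\sum_jd_j$, with $d_j$ defined as in Lemma A.2 from $\psi'$. That lemma completes the proof. ∎

**Proof of Corollary 1.** Take $s=Q(\eta)/\eta$, which is at most one. We have $\|w\|_\infty\le Q(\eta)$. Since $s\ge(\|w\|_r/\eta)^p$, we also have $s^{1/r}\|w\|_r\le s\eta=Q(\eta)$. One of these two inequalities is an equality, so $Q(\eta)\le\Psi(s)\le2Q(\eta)$.

The upper bound in Theorem 1 gives weights with $q^{\rm pool}+sq^{\rm sep}\le CQ(\eta)$, which proves (a). For the configuration of Lemma A.3, all weights have $q^{\rm pool}+sq^{\rm sep}\ge Q(\eta)/4$, which proves (b). ∎

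### A.2 Error bounds

We use the following fact (Vershynin, 2018, Theorem 4.4.5). If an $n\times L$ matrix has independent, mean zero, sub-Gaussian entries with scale at most $\sigma$, then its operator norm is at most $C\sigma(\sqrt n+\sqrt L+a)$ with probability at least $1-2e^{-a^2}$.

**Proof of Theorem 2.** We first take a model in $\mathcal M(s)$.

*De-noising.* Let $\tilde\phi_i$ be the average loading in the group of unit $i$, so $\|\tilde\phi_i\|\le R$. Write $\Pi Y^{\rm base}/\sqrt L=X+\Pi E/\sqrt L$, where $E$ is the baseline noise. The matrix $X$ has rank at most $F+1$. By Assumption 2(a), its rows are an isometric affine image of the $\tilde\phi_i$. Hence $q_h(\Gamma;X)=q_h(\Gamma;\tilde\phi)$ for all $\Gamma$ and $h$.

The truncated decomposition is a best approximation of its rank in operator norm, so $\|\hat X-X\|_{\rm op}\le2\|\Pi E\|_{\rm op}/\sqrt L$. Since $\hat X-X$ has rank at most $2(F+1)$, its Frobenius norm satisfies
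$$\|\hat X-X\|_{\rm Fr}\le\sqrt{8(F+1)/L}\ \|\Pi E\|_{\rm op}.$$
Write $\Pi=AA'$, where the columns of $A$ are the normalized group indicators. Then $\|\Pi E\|_{\rm op}=\|A'E\|_{\rm op}$, and $A'E$ is an $n\times L$ matrix with independent sub-Gaussian entries of scale at most $\sigma$. Define $\zeta=(1+\sqrt\kappa)\|\hat X-X\|_{\rm Fr}/\sqrt J$. The fact above gives
$$\mathbb P\{M\zeta>C(1+a)\mathcal E\}\le2e^{-a^2},\qquad \mathbb E\,M\zeta\le C\mathcal E .\tag{A.5}$$

*Stability.* For $\Gamma\in\Delta^{\rm cap}$, the totals $\sum_j\gamma_{ij}$ lie in $[0,\kappa]$ and sum to $J$. Their squares therefore sum to at most $\kappa J$. By the triangle and Cauchy–Schwarz inequalities,
$$\frac1J\sum_j\|\delta_j(\Gamma;\hat X)-\delta_j(\Gamma;X)\|\le\zeta .$$
Thus $|q_h(\Gamma;\hat X)-q_h(\Gamma;X)|\le2\zeta$ for all $\Gamma\in\Delta^{\rm cap}$ and $h\in[0,1]$. Compare $\hat\Gamma_h$ with the weights that Theorem 1 provides for $\tilde\phi/R$. This gives
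$$q_h(\hat\Gamma_h;\hat X)\le CR\,\Psi(h)+2\zeta .\tag{A.6}$$

*Error decomposition.* The matrix $\Pi$ is symmetric, and $t_j$ is constant within groups. Hence
$$\hat\tau_h-\mathrm{ATT}_k=\frac1J\sum_j\mu_{t_j}\cdot\delta_j(\hat\Gamma_h;\tilde\phi)+V_h,\qquad V_h=\frac1J\sum_j\Big(\varepsilon_{jt_j}-\sum_i(\Pi\hat\Gamma_h)_{ij}\,\varepsilon_{it_j}\Big).$$
By (2), applied to $\tilde\phi$,
$$|\hat\tau_h-\mathrm{ATT}_k|\le M\,q_s(\hat\Gamma_h;\hat X)+2M\zeta+|V_h| .\tag{A.7}$$

Given the baseline data, $V_h$ is a fixed linear combination of independent noise terms. The $J$ treated cells have coefficient $1/J$. The donor cells are distinct from these, and their coefficients have absolute values at most $\kappa/J$ that sum to one. So $V_h$ is sub-Gaussian with scale at most $\sigma\sqrt{(1+\kappa)/J}$. Taking $h=s$ and combining (A.5)–(A.7) proves the bound on $\mathcal M(s)$.

*The class $\mathcal M^+(s)$.* Replace each $\Lambda_t$ by the identity, holding the treated outcomes and the noise fixed. The observed data do not change. Let $z_j=\phi_j\cdot\mu_{t_j}$. Since $|\Lambda_t(z)-z|\le2\operatorname{dist}(z,I_t)$, the estimand changes by at most
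$$\frac2J\sum_j\big\{(z_j-\max I_{t_j})_++(\min I_{t_j}-z_j)_+\big\}.$$
The units untreated at time $t_j$ are exactly $\mathcal D_j$. Lemma A.2, with $\psi=0$, $x_i=\phi_i/R$ and $u_j=\pm\mu_{t_j}/M$, therefore bounds this quantity by $CMR\,\Psi(s)$. ∎

**Proof of Theorem 3.** Set all treated outcomes to zero. With $N(0,\sigma^2)$ noise, $\mathrm{ATT}_k$ is a constant plus a $N(0,\sigma^2/J)$ variable that is independent of the data. Every estimator then has mean absolute error at least $\sigma\sqrt{2/(\pi J)}$.

Next take $x_i$ and $u_j$ from Lemma A.3. Set $\phi_i=Rx_i$ and $\mu_{t_j}=Mu_j$, and choose any baseline factors satisfying Assumption 2(a). This is well defined because $t_j>L$ and $t_j$ determines the block of $j$. The model lies in $\mathcal M(s)$, with $\bar\mu=Me_1$.

For (a), let the noise be zero. Every $\Gamma\in\Delta^{\rm scm}$ then has error $J^{-1}\sum_j\mu_{t_j}\cdot\delta_j(\Gamma;\phi)\ge MR\,\Psi(s)/4$.

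For (b), compare this model with the one in which $\Lambda_t(z)=\min(z,\max I_t)$, using the same noise. The observed data are identical, and the two estimands differ by at least $MR\,\Psi(s)/4$. Any estimator has mean absolute error at least half of this in one of the two models. ∎

### A.3 The pooling parameter

**Proof of Proposition 1.** Without noise, $\hat X=X$, so (3) balances the true loadings.

(a) Let $\lambda=G^{-1/p}/16$. Take a maximal $2\sqrt\lambda$-separated subset of the ball of radius $\frac12$ in $\mathbb R^{F-1}$. By comparing volumes, it has at least $(16\lambda)^{-(F-1)/2}$ points. Map each point $y$ to the unit vector $v=(\sqrt{1-\|y\|^2},\,y)$. The resulting set $\mathcal V$ satisfies $v\cdot e_1\ge\frac12$, and $v\cdot v'\le1-2\lambda$ for distinct members. If $|\mathcal V|>G$, keep only $G$ of them.

List the points $(1-l\lambda)v$ layer by layer, for $l=0,1,\dots$, using the same order of $\mathcal V$ in each layer. At least $1/(2\lambda)$ layers have radius at least $\frac12$. Since $(16\lambda)^{-p}=G$, these layers contain the first $G$ points. Assign those points as the loadings of the cohorts, in order of adoption. Assign each of the next $|\mathcal V|$ points to $J/G$ never-treated units, and place any remaining units at the origin.

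Consider the cohort at $\rho v$, where $\rho\ge\frac12$. Every one of its donors satisfies $v\cdot\phi_i\le\rho-\lambda$. For a donor in the same layer, this follows from $\rho(1-2\lambda)\le\rho-\lambda$. Every other donor has norm at most $\rho-\lambda$. Moreover, $(\rho-\lambda)v$ is a donor loading, so it is the unique nearest point of the donors' convex hull.

These nearest points can be attained simultaneously with total weight at most one on each donor. Every minimizer of $q^{\rm sep}$ therefore has $\delta_j=\lambda v$ for this cohort. With $\mu_{t_j}=e_1$ for all $j$, the error is at least $\lambda/2$.

(b) Give cohort $b$ the loading
$$\tfrac12\Big(1-\frac b{G+1},\ (-1)^b,\ 0,\dots,0\Big),$$
where $b=G+1$ denotes the never-treated units. The first coordinate of the pooled imbalance is at least $1/\{2(G+1)\}$. Equality holds exactly when each cohort puts all its weight on the next one, which is feasible in $\Delta^{\rm cap}$. For such weights the second coordinate of $\delta_j$ is $(-1)^b$ in cohort $b$, and this averages to zero because $G$ is even. So these weights are exactly the minimizers of $q^{\rm pool}$. With $\mu_{t_j}=(1,(-1)^bs,0,\dots,0)$ in cohort $b$, their error exceeds $s$. ∎

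**Proof of Proposition 2.** By (A.5), the sub-Gaussian bound on $V_h$, and a union bound, the event
$$2M\zeta+\max_{h\in\mathcal H}|V_h|\le z_\alpha$$
has probability at least $1-\alpha$ when $C_0$ is large enough. On this event, (A.7) gives $\mathrm{ATT}_k\in\mathcal I(s)$. Hence $\hat s\le s$. The intervals are nested, so $\hat\tau\in\mathcal I(s)$ as well.

Let $h$ be the smallest element of $\mathcal H$ with $h\ge s$. By (A.6), the length of $\mathcal I(s)$ is at most
$$2Mq_h(\hat\Gamma_h;\hat X)+2z_\alpha\le CMR\,\Psi(h)+4z_\alpha .$$
Either $h\le2s$ or $h\le1/J\le\|w\|_\infty$. In the first case $\Psi(h)\le2\Psi(s)$. In the second, $\|w\|_r\le\|w\|_\infty^{1/p}$ gives $\Psi(h)\le2\|w\|_\infty\le2\Psi(s)$. ∎

### A.4 Ordinary SCM

Nonlinear models require donors that are individually close to the treated unit. We use an unsquared version of the criterion of Abadie and L'Hour (2021),
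$$P_j(\gamma)=\Big\|\phi_j-\sum_i\gamma_i\phi_i\Big\|+\sum_i\gamma_i\|\phi_j-\phi_i\|^2 .$$
It enters only the proof, and not the estimator.

**Lemma A.4.** *For loadings in the unit ball and $N_0\ge1$, we have $\sum_j\min_\gamma P_j(\gamma)\le CJ\|w\|_r$, where each minimum is over probability vectors on $\mathcal D_j$.*

*Proof.* Let $d_j=\min_\gamma P_j(\gamma)\le6$. By the minimax theorem, there is $u_j$ with $\|u_j\|\le1$ and
$$u_j\cdot(\phi_j-\phi_i)+\|\phi_j-\phi_i\|^2\ge d_j\qquad\text{for all }i\in\mathcal D_j .$$
From each non-empty block of one parity, select a unit with the largest $d_j$. Relabel these units $1,\dots,B$ in order of adoption, and let unit $B+1$ be never treated. Define $g_b(z)=\min_{c\ge b}\|z-\phi_c\|$. These functions increase with $b$ and lie in $[0,3]$ on the ball $\|z\|\le2$.

Fix $b\le B$ with $d=d_b>0$, and write $u=u_b$. Consider the tube of points
$$z=\phi_b+\theta u/2+v,\qquad \tfrac14\le\theta\le\tfrac12,\qquad\|v\|\le\sqrt d/4 .$$
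On the tube, $\lambda:=\|z-\phi_b\|\le(\|u\|+\sqrt d)/4<1$, so $\|z\|\le2$. For $c>b$, writing $y=\phi_b-\phi_c$,
$$\|z-\phi_c\|^2-\lambda^2=\theta\,(u\cdot y+\|y\|^2)+(1-\theta)\|y\|^2+2v\cdot y\ge\frac d4-2\|v\|^2\ge\frac d8 .$$
Therefore
$$g_{b+1}(z)-g_b(z)\ge\sqrt{\lambda^2+d/8}-\lambda\ge\frac{d/8}{2\lambda+\sqrt{d/8}}\ge\frac{d}{8(\|u\|+\sqrt d)} .$$

The axis of the tube has length $\|u\|/8$. The number of disjoint open balls of radius $\sqrt d/4$ that fit in the tube is thus at least
$$\max\Big\{1,\frac{\|u\|}{4\sqrt d}\Big\}\ge\frac{\|u\|+\sqrt d}{5\sqrt d}.$$
Integrating over $\|z\|\le2$ and summing over $b$,
$$\sum_{b\le B}\frac{\sqrt{d_b}}{40}\Big(\frac{\sqrt{d_b}}4\Big)^F\le3\cdot2^F,\qquad\text{so}\qquad\sum_{b\le B}d_b^{\,p}\le120\cdot8^F .$$
Since $F/p<2$, the vector of block maxima over both parities has $p$-norm at most $C$. Hölder's inequality completes the proof. ∎

**Proof of Theorem 4.** *Diffuse comparison weights.* We first show that there is a deterministic $\Gamma^*\in\Delta^{\rm scm}$ with
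$$\|\gamma_j^*\|^2\le\frac1m\ \text{ for all }j,\qquad\frac1J\sum_jP_j(\gamma_j^*)\le C\Big\{\|w\|_r+\Big(\frac mJ\Big)^{1/p}\Big\}.\tag{A.8}$$

Give the never-treated units labels in $\{1,\dots,m\}$ so that every label occurs. In each block, label the units cyclically, starting from a uniformly random label, independently across blocks. Let $d_{jl}$ be the minimum of $P_j$ over weights on the donors with label $l$.

No donor of $j$ is in the block of $j$. Hence $d_{jl}$ is independent of the label of $j$, which is uniform. Applying Lemma A.4 to the units with each label,
$$\mathbb E\sum_j\frac1m\sum_ld_{jl}=\mathbb E\sum_l\ \sum_{j\text{ with label }l}d_{jl}\le C\,\mathbb E\sum_l\|n^{(l)}\|_r ,$$
where $n^{(l)}_b$ counts the units with label $l$ in block $b$.

Cyclic labeling gives $n_b^{(l)}\le Jw_b/m+\mathbf 1\{n^{(l)}_b>0\}$. If $J_l$ treated units have label $l$, it follows that $\|n^{(l)}\|_r\le J\|w\|_r/m+J_l^{1/r}$. By Hölder's inequality, $\sum_lJ_l^{1/r}\le m^{1/p}J^{1/r}$.

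Fix a labeling that does at least as well as the expectation. Let $\gamma_j^*$ be the average of the $m$ minimizers for unit $j$. Their supports are disjoint and $P_j$ is convex, so (A.8) holds.

*Pre-treatment fit.* Define the systematic part of the fit by
$$U_j(\gamma)^2=\frac1L\sum_{\ell=1}^L\Big\{f_{T_j-\ell}(\phi_j)-\sum_i\gamma_if_{T_j-\ell}(\phi_i)\Big\}^2 .$$
Taylor expansion at $\phi_j$ gives $U_j(\gamma)\le R\,P_j(\gamma)$. For fixed $\gamma$,
$$\mathbb E\,Q_j(\gamma)=U_j(\gamma)^2+v_{jj}+\sum_i\gamma_i^2v_{ij},$$
where $v_{ij}\in[0,\sigma^2]$ is the average noise variance of unit $i$ over the lags used for unit $j$.

Because the weights sum to one, $Q_j(\gamma)=\sum_{i,i'}\gamma_i\gamma_{i'}W_{ii'}$, where
$$W_{ii'}=\frac1L\sum_{t=T_j-L}^{T_j-1}(Y_{jt}-Y_{it})(Y_{jt}-Y_{i't}).$$
So $|Q_j(\gamma)-\mathbb E\,Q_j(\gamma)|\le\omega_j$ for all $\gamma$, where $\omega_j=\max_{i,i'\in\mathcal D_j}|W_{ii'}-\mathbb EW_{ii'}|$. The centered summands of $W_{ii'}$ are independent, with sub-exponential norm at most $C\sigma(R+\sigma)$. Bernstein's inequality, a union bound over at most $N^2$ pairs, and $L\ge\log N$ give
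$$\mathbb E\,\omega_j\le C\sigma(R+\sigma)\sqrt{\log N/L}.$$

Since $Q_j(\hat\gamma_j)\le Q_j(\gamma_j^*)$, we have $U_j(\hat\gamma_j)^2\le U_j(\gamma_j^*)^2+\sigma^2/m+2\omega_j$. Hence
$$U_j(\hat\gamma_j)\le R\,P_j(\gamma_j^*)+\sigma/\sqrt m+\sqrt{2\omega_j}.$$
By Assumption 4 and the Cauchy–Schwarz inequality,
$$\Big|f_{t_j}(\phi_j)-\sum_i\hat\gamma_{ij}f_{t_j}(\phi_i)\Big|\le M\,U_j(\hat\gamma_j).$$
Averaging over $j$, taking expectations and using (A.8) gives the first three terms of the bound.

*Post-treatment noise.* The treated units' noise contributes at most $\sigma/\sqrt J\le\sigma\|w\|_2$. The donors' noise is
$$\sum_t\ \frac1J\sum_{j:\,t_j=t}\ \sum_i\hat\gamma_{ij}\varepsilon_{it}.$$
The weights in the $t$th term depend only on untreated outcomes before $t$, so these terms are martingale differences. The variance of the $t$th term is at most $\sigma^2$ times the squared share of treated units with $t_j=t$. Those squared shares sum to at most $\|w\|_2^2$. The donors' noise therefore contributes at most $\sigma\|w\|_2$.

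*Consistency.* If $\|w\|_\infty\to0$, then $\|w\|_r\to0$, $\|w\|_2\to0$ and $J\to\infty$. The bound tends to zero with $m=\min(N_0,\lfloor\sqrt J\rfloor)$.

Conversely, take zero noise, $f_t(\phi)=R\,\phi\cdot e_1$, and the first configuration in the proof of Lemma A.3. Assumption 4 holds with $\theta_{j\ell}=1/L$, and every $\Gamma\in\Delta^{\rm scm}$ has error at least $R\|w\|_\infty$. ∎
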